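# Polynomial Learning Rates Without Uniform Hyperbolicity for Chaotic Maps Observed in Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown map is to be learned from one orbit measured with additive noise of fixed size. The noise corrupts the covariate as well as the response, and for Gaussian noise the errors-in-variables theory offers only logarithmic rates. Denoising arguments require distinct orbits to separate by a fixed amount. This fails for the logistic map and for every other map with a fold.

This paper shows that positive Lyapunov exponents are enough for a polynomial rate. The class considered is nonparametric. It consists of piecewise $C^1$ maps, in any dimension, with finitely many branches and power-law singularities on an algebraic set. Critical points, jumps and neutral fixed points are allowed, and no mixing is assumed. A single polynomial-time estimator, which is given the noise moments and has no tuning parameters, attains error $O_P(n^{-\gamma})$ at every noise level. For smooth, topologically exact interval maps satisfying the topological Collet–Eckmann condition, its expected $L^1$ risk is also polynomially small.

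The proof multiplies a test function by a weight that grows along typical orbits and vanishes at the singularities. The product is then within a constant of a polynomial whose degree in each state is bounded.

**Index Terms**—Chaotic dynamics, errors in variables, Lyapunov exponents, nonparametric learning, nonuniform hyperbolicity, sample complexity, system identification.

## I. Introduction

Learning a nonlinear evolution law from a single time series is a basic problem in system identification and forecasting. When the states are measured exactly, local approximation applies [1], and consistent reconstruction is possible under weak assumptions [2]. Finite-sample guarantees are known for systems driven by process noise [3], [4] and for learning the invariant distribution of a chaotic system [5].

Measurement noise is harder. The survey [6] singles out deterministic dynamics with such noise as the setting with the least developed statistical theory. Regressing one noisy state on the previous one is an errors-in-variables problem. With independent covariates and Gaussian errors, its minimax rate is a power of $1/\log n$ [7]. Support vector machines consistently learn the best forecaster from a noisy state [8], but that forecaster differs from the map. Maximum likelihood is consistent for certain parametrized families [9]. Least squares is consistent for families of zero entropy and can fail when the entropy is positive [10]. Recent numerical methods match transfer operators and invariant measures [11].

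The closest attempts to remove the noise through the dynamics are those of Lalley [12] and of Lalley and Nobel [13]. They recover the orbit when the system is *expansive*, meaning that distinct orbits separate by a fixed threshold, and the noise is bounded by a fraction of that threshold. They also show that homoclinic orbits prevent such recovery under Gaussian noise.

Uniformly hyperbolic systems are expansive, but many standard models of chaos are not. At a fold, two arbitrarily close states have the same future. No coarse description of that future, however long, can tell them apart, and a typical orbit returns near the fold with positive frequency. Such a system expands only on average. This leads to the following question:

> *Is expansion on average enough to learn a map at a polynomial rate from one orbit, at an arbitrary fixed noise level?*

We answer it affirmatively. We know of no earlier polynomial rate in this model for a nonparametric class that contains maps with critical points. The contributions are as follows.

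- **Polynomial Approximation Along Orbits:** After weighting, every Lipschitz function of the state is approximated by a polynomial in $K$ consecutive states. Its degree in each state does not grow with $K$ (**Theorem III.5**).

- **An Estimator with Certificates:** An eigenvalue test returns small balls that contain true transitions $(x_t,f(x_t))$. These certificates are valid whether or not the system is chaotic (**Lemma IV.1**).

- **A Polynomial Rate from Lyapunov Exponents Alone:** The error at the next state is $O_P(n^{-\gamma})$ (**Theorem V.1**). This covers every ergodic measure with positive exponent of every $C^2$ interval map with finitely many non-flat critical points (**Corollary VI.2**).

- **Integrated and Uniform Risk:** For smooth, exponentially mixing systems with an $L^p$ density, the expected $L^1$ risk is polynomially small. If all balls have polynomial mass, so is the uniform risk (**Theorem V.2**).

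Several ingredients are classical. Unbiased correction of noisy monomials is used in polynomial regression [14] and mixture estimation [15]. Lasserre [16] locates the support of a measure through eigenvalues of localizing moment matrices. Power-law control near a singular set is the usual setting for nonuniform expansion [17], and adapted metrics are a standard device of hyperbolic dynamics. Lemma III.2 is a Hölder version of the algebraic fact that a discriminant clears the denominators in Lagrange interpolation.

**Section II** states the model. **Section III** develops the approximation theory, and **Section IV** constructs the estimator. **Section V** proves the rates, and **Section VI** applies them to concrete systems. Two supporting lemmas are proved in the appendices.

## II. Observation Model and Regularity Framework

### A. Observation Model

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. We normalize it so that $0\in\Omega$ and $\operatorname{diam}\Omega\le1$. Let $f:\Omega\to\Omega$ be a Borel map with an ergodic invariant probability measure $\mu$, and let

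$$x_0\sim\mu,\qquad x_{t+1}=f(x_t),\qquad y_t=x_t+\varepsilon_t .$$

The $\varepsilon_t$ are i.i.d., independent of $x_0$, and have finite moments of all orders. The learner receives these moments and $y_0,\dots,y_{n-1}$.

### B. Assumptions on the Dynamics

We assume that there is a polynomial $q$, with $0\le q\le1$ on $\Omega$, whose zeros contain the singularities of $f$. Precisely, $U=\{x\in\Omega:q(x)>0\}$ is partitioned into finitely many *branches* $U_1,\dots,U_D$, and the following hold for some $\alpha\in(0,1]$ and $C_0$.

**(A1) Power-law regularity.** The map $f$ is $C^1$ on $U$. For $x,x'$ in the same branch,

$$q(x)|x-x'|\le|f(x)-f(x')|\le\frac{|x-x'|}{q(x)},\qquad |x-x'|\le C_0|f(x)-f(x')|^\alpha .$$

**(A2) Branch boundaries.** If $x\in U_i$ and $x'\in\Omega\setminus U_i$, then $q(x)\le|x-x'|$.

**(A3) Positive Lyapunov exponents.** We have $\int\log q\,d\mu>-\infty$, and the smallest Lyapunov exponent is positive:

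$$\lim_{k\to\infty}\frac1k\int\log\|(Df^k)^{-1}\|_{\rm op}^{-1}\,d\mu>0 .$$

None of $q$, $D$, $\alpha$ or the exponents is known to the learner.

By (A1), the singular values of $Df$ lie in $[q,1/q]$, so the integrals in (A3) are finite. By (A3), the orbit stays in $U$ almost surely. Assumptions (A1) and (A2) together give

$$q(x)\,|f(x)-f(x')|\le|x-x'|\qquad\text{for all }x,x'\in\Omega.\tag{1}$$

### C. Notation

**Table I. Notation Summary**

| Symbol | Description |
|---|---|
| $\lvert x\rvert$ | Euclidean norm |
| $\lVert v\rVert$ | Supremum norm plus $\alpha$-Hölder seminorm on $\Omega$ |
| $\lVert v\rVert_{\rm Lip}$ | Supremum norm plus Lipschitz constant on $\Omega$ |
| $\lVert P\rVert_1$ | Sum of the absolute values of the coefficients of a polynomial |
| $c,C$ | Positive constants that do not depend on $n$ or on the window length $K$ |

The norms $\|\cdot\|$ and $\|\cdot\|_1$ are submultiplicative, and every monomial is bounded by $1$ on $\Omega$. From (1) and $q\le q^\alpha$ we obtain

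$$\|q\cdot(v\circ f)\|\le C\|v\|.\tag{2}$$

We also use McShane's theorem [18]: a bounded real $\alpha$-Hölder function on a subset of a metric space extends to the whole space with the same seminorm and the same bound.

## III. Polynomial Approximation Along Orbits

A polynomial in one state needs high degree to resolve a small scale, and noise makes high degrees very expensive to estimate. This section replaces high degree in one state by bounded degree in many states. Its constants do not depend on the noise.

### A. Two Structural Lemmas

**Lemma III.1 (Adapted Metric).** *There are a metric $\mathsf d$ on $\Omega$ and a continuous function $m:U\to(0,\infty)$ such that*

$$|x-x'|\le\mathsf d(x,x')\le C|x-x'|,\qquad cq\le m\le C/q,\qquad \int\log m\,d\mu>0 .$$

*Moreover, if $\xi\in U$ and $0<\lambda<m(\xi)$, then $\mathsf d(f(x),f(x'))\ge\lambda\,\mathsf d(x,x')$ for all $x,x'\in\Omega$ close enough to $\xi$.*

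For $d=1$, take the Euclidean metric and $m=|f'|$. The general case is proved in **Appendix A**.

**Lemma III.2 (Division by the Map).** *There is a constant $C_1$ with the following property. For every $e$ with $\|e\|<\infty$, there are functions $c_\beta$ with $\|c_\beta\|\le C_1\|e\|$ such that*

$$q(x)^{2D-1}e(x)=\sum_{|\beta|<D}x^\beta c_\beta(f(x))\qquad(x\in U).$$

This is proved in **Appendix B**.

### B. A Weight That Grows on Average

**Lemma III.3 (Polynomial Weight).** *There are $\theta\in(0,1)$ and a polynomial $R$, positive on $\Omega$, such that $W=q^{2D+1}R$ satisfies*

$$\boxed{\,W\le\theta^2m^\alpha\ \text{ on }U,\qquad \kappa:=\int\log W\,d\mu>0.\,}$$

*Proof.* Choose $\theta<1$ with $\int\log(\theta^2m^\alpha)\,d\mu>0$. For $A>0$, put $R_A=\min\{A,\theta^2m^\alpha q^{-2D-1}\}$ on $U$, and $R_A=A$ on $\Omega\setminus U$. Since $m\ge cq$, we have $R_A=A$ wherever $q$ is small. Hence $R_A$ is continuous and positive on $\Omega$.

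As $A\to\infty$, the integrable functions $\log(q^{2D+1}R_A)$ increase to $\log(\theta^2m^\alpha)$ on $U$. Fix $A$ for which their integral is some $\kappa_0>0$. By the Weierstrass theorem, there is a polynomial $R$ with $e^{-\kappa_0/2}R_A\le R\le R_A$ on $\Omega$. It has the required properties. ∎

*Remark.* The weight is small where $f$ contracts, and it vanishes where branches meet. It will make the next estimate hold along every orbit in $U$. The average condition (A3) enters only through $\kappa>0$.

### C. Passing the Residual to the Next State

Let $\mathcal B$ be the set of functions $v:\Omega\to\mathbb R$ with $v(0)=0$ and $|v(x)-v(x')|\le\mathsf d(x,x')^\alpha$. There is a constant $C_*$ such that $\|v\|\le C_*$ for all $v\in\mathcal B$.

**Theorem III.4 (One-Step Decomposition).** *There are polynomials $p_1,\dots,p_J$ with $\sum_j|p_j|\le1$ on $\Omega$, and a constant $C_2$, such that every $v\in\mathcal B$ has a representation*

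$$\boxed{\,W(x)v(x)=\pi_v(x)+\sum_{j=1}^Jp_j(x)\,v_j(f(x))\qquad(x\in U).\,}\tag{3}$$

*Here $v_j\in\mathcal B$, and $\pi_v$ is a linear combination of the $p_j$ with $\|\pi_v\|_1\le C_2$.*

*Proof.* Fix $\eta>0$ with $\theta+\eta+C_1D^d\eta\le1$.

**Step 1: Cutting off the singular set.** Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<\tau\le1$, put $\psi_0=\omega(q/\tau)$. The function $q^2\psi_0$ and its gradient are $O(\tau)$ on $\Omega$. We can therefore fix $\tau$ such that

$$\|Rq^2\psi_0v\|\le\eta/2\qquad\text{for all }v\in\mathcal B.\tag{4}$$

**Step 2: Local inverses.** At each $\xi\in U$, there is $\lambda<m(\xi)$ with $W(\xi)<\theta\lambda^\alpha$. By Lemma III.1 and compactness, $\{x\in\Omega:q(x)\ge\tau\}$ is covered by finitely many open balls $B_a$, $a\ge1$, with numbers $\lambda_a>0$ such that

$$W(x)\le\theta\lambda_a^\alpha,\qquad \mathsf d(f(x),f(x'))\ge\lambda_a\mathsf d(x,x')\qquad(x,x'\in B_a\cap\Omega).$$

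Choose smooth $\psi_a\ge0$, supported in $B_a$, with $\psi_0+\sum_{a\ge1}\psi_a=1$ on $\Omega$.

Given $v\in\mathcal B$, define $w_a(f(x))=v(x)$ for $x\in B_a\cap\Omega$. The Hölder seminorm of $w_a$ with respect to $\mathsf d$ is at most $\lambda_a^{-\alpha}$. Extend $w_a$ to $\Omega$ with this seminorm and with $|w_a|\le C_*$. Then $\psi_av=\psi_a\cdot(w_a\circ f)$ on $\Omega$.

**Step 3: Replacing the cutoffs by polynomials.** For any polynomials $\varphi_a$,

$$Wv=\sum_{a\ge1}W\varphi_a\cdot(w_a\circ f)+q^{2D-1}e,$$

where

$$e=Rq^2\psi_0v+\sum_{a\ge1}Rq\,(\psi_a-\varphi_a)\cdot q\,(w_a\circ f).$$

Smooth functions can be approximated by polynomials in $C^1(\Omega)$. By (2) and (4), we can choose the $\varphi_a$, independently of $v$, so that

$$\|e\|\le\eta,\qquad \sum_{a\ge1}\lambda_a^{-\alpha}W|\varphi_a-\psi_a|\le\eta\ \text{ on }\Omega .$$

**Step 4: Dividing the error.** Apply Lemma III.2 to $e$. On $U$ this gives $Wv=\sum_jp_j\cdot(\tilde v_j\circ f)$, where the pairs $(p_j,\tilde v_j)$ are

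$$\bigl(\lambda_a^{-\alpha}W\varphi_a,\ \lambda_a^\alpha w_a\bigr)\qquad\text{and}\qquad\bigl(C_1\eta\,x^\beta,\ c_\beta/(C_1\eta)\bigr).$$

The $p_j$ do not depend on $v$, and $\sum_j|p_j|\le\theta+\eta+C_1D^d\eta\le1$ on $\Omega$. Each $\tilde v_j$ has $\mathsf d$-Hölder seminorm at most $1$ and is bounded uniformly in $v$. Put $v_j=\tilde v_j-\tilde v_j(0)$ and $\pi_v=\sum_j\tilde v_j(0)p_j$. ∎

**Theorem III.5 (Bounded-Degree Approximation).** *There are constants $M\ge1$ and $\Lambda\ge\max\{2,\|W\|_1\}$ with the following property. Let $u:\Omega\to[-1,1]$ be $1$-Lipschitz and let $K\ge1$. Then there is a polynomial $P$, of degree at most $M$ in each of $K$ vector arguments, such that $\|P\|_1\le\Lambda^K$ and*

$$\boxed{\ \Bigl|P(x_0,\dots,x_{K-1})-u(x_0)\prod_{t<K}W(x_t)\Bigr|\le C_*\ }$$

*for every orbit segment $x_0,\dots,x_{K-1}$ in $U$.*

*Proof.* Let $M\ge1$ bound the degrees of $W$ and the $p_j$. Put $\Lambda_0=\max\{1,C_2,\|W\|_1,\sum_j\|p_j\|_1\}$. For $v\in\mathcal B$, define $P_{v,0}=0$ and

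$$P_{v,K+1}(x_0,\dots,x_K)=\pi_v(x_0)\prod_{t=1}^KW(x_t)+\sum_jp_j(x_0)\,P_{v_j,K}(x_1,\dots,x_K).$$

By induction, the degree in each argument is at most $M$, and $\|P_{v,K}\|_1\le K\Lambda_0^K$.

Let $E_K$ be the supremum of $|P_{v,K}-v(x_0)\prod_{t<K}W(x_t)|$ over $v\in\mathcal B$ and over all $x_0\in\Omega$ whose first $K$ states lie in $U$. Then $E_0\le C_*$. Identity (3) and $\sum_j|p_j|\le1$ give $E_{K+1}\le E_K$.

Finally, $v=u-u(0)$ belongs to $\mathcal B$. Take $P=P_{v,K}+u(0)\prod_{t<K}W(x_t)$ and $\Lambda=2\Lambda_0$. ∎

*Remark.* Along a typical orbit, the product of the weights is $e^{\kappa K+o(K)}$. The relative error is therefore exponentially small in $K$, while the coefficients are only exponentially large.

## IV. The Noise-Corrected Estimator and Its Certificates

### A. Definition of the Estimator

The operator $p\mapsto\mathbb E\,p(\cdot+\varepsilon_0)$ changes a polynomial only by terms of lower degree, so it is invertible. Let $H_\beta$ be the polynomial with $\mathbb E H_\beta(x+\varepsilon_0)=x^\beta$. For each integer $M\ge1$, put

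$$\nu_M=(2M+3)^d,\qquad B_M=\max_{|\beta|\le2M+2}\bigl\|\mathbb E H_\beta(\cdot+\varepsilon_0)^2\bigr\|_1,\qquad A_M=18d\,\nu_M^3B_M .$$

Call $(M,K)$ *admissible* if $K\ge2$ and $A_M^K\le n^{1/4}$.

For such a pair, let $\Phi_t$ be the vector of all monomials in $x_t,\dots,x_{t+K-1}$ of degree at most $M$ in each state. Write $Z_t=(x_t,x_{t+1})$. For $z\in[-1,1]^{2d}$ and $r\in(0,1]$, define

$$G_{M,K}(z,r)=\frac1n\sum_{t=0}^{n-K}\bigl(r^2-|Z_t-z|^2\bigr)\Phi_t\Phi_t^\top .$$

The observable matrix $\widehat G_{M,K}(z,r)$ is obtained by expanding each entry into monomials and replacing $\prod_jx_{t+j}^{\beta_j}$ by $\prod_jH_{\beta_j}(y_{t+j})$.

**Definition 1 (Accepted Balls and the Estimator).** Let $z=(z',z'')$ range over $n^{-1}\mathbb Z^{2d}\cap[-1,1]^{2d}$, and let $r$ range over $\{1/n,2/n,\dots,1\}$. The ball $(z,r)$ is *accepted* if

$$\lambda_{\max}\bigl(\widehat G_{M,K}(z,r)\bigr)>n^{-1/4}\quad\text{for some admissible }(M,K).$$

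Given $\xi$, choose the accepted ball that minimizes $|z'-\xi|+r$, breaking ties in a fixed order, and put $\hat f_n(\xi)=z''$. If no ball is accepted, put $\hat f_n=0$.

All matrices have at most $n^{1/4}$ rows, so the construction takes $n^{O(d)}$ arithmetic operations. We always have $|\hat f_n-f|\le2\sqrt d$.

### B. Validity of the Certificates

**Lemma IV.1 (Soundness).** *There is an event $\mathcal E$ of probability at least $1-2n^{-1/5}$ on which*

$$\|\widehat G_{M,K}(z,r)-G_{M,K}(z,r)\|_{\rm op}\le n^{-1/4}$$

*for all $z$, $r$ and admissible $(M,K)$. On $\mathcal E$, every accepted ball satisfies $|Z_t-z|<r$ for some $t$.*

*Proof.* Condition on the orbit and fix an admissible pair. At most $\nu_M^K$ monomials occur in the entries. For each of them, the corrected time average is unbiased for the clean one. Its summands have second moments at most $B_M^K$, and they are independent when their indices differ by at least $K$. Its variance is thus at most $2KB_M^K/n$.

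Each entry combines these averages with coefficients of total absolute value at most $9d$. The matrix has at most $\nu_M^K$ rows. Hence

$$\mathbb E\sup_{z,r}\|\widehat G-G\|_{\rm op}^2\le(9d)^2\nu_M^{3K}\,\frac{2KB_M^K}{n}\le\frac{A_M^K}{n}.$$

By Markov's inequality, the bound fails for this pair with probability at most $A_M^Kn^{-1/2}$. For fixed $M$, the sum over admissible $K$ is at most $2n^{-1/4}$. Admissibility forces $M^6\le A_M^2\le n^{1/4}$, so at most $n^{1/24}$ values of $M$ occur. A union bound gives the first claim.

On $\mathcal E$, acceptance implies $\lambda_{\max}(G)>0$. Some factor $r^2-|Z_t-z|^2$ must then be positive. ∎

*Remark.* An accepted ball locates a transition without identifying when it occurred. There is thus no conflict with the impossibility of denoising in [12], [13].

### C. Recovery Near Frequently Visited States

From now on, $M$ and $\Lambda$ are those of Theorem III.5. For a fixed parameter $s\ge1$, used only in the analysis, set

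$$K=\Bigl\lfloor\frac{\log n}{5\log(A_M\Lambda^2)}\Bigr\rfloor,\qquad\delta=e^{-\kappa K/(2s+6)},\qquad\gamma_s=\frac{\kappa}{10(s+3)\log(A_M\Lambda^2)}.\tag{5}$$

The pair $(M,K)$ is admissible for large $n$. Since $\kappa\le\log\Lambda$,

$$n^{-\gamma_s}\le\delta\le Cn^{-\gamma_s},\qquad\delta^{-s}\le n^{1/20},\qquad\Lambda^{2K}\le n^{1/5}.\tag{6}$$

**Definition 2 (Good Times and Covered States).** A time $t$ is *good* if $\prod_{j<K}W(x_{t+j})\ge e^{\kappa K/2}$. A point $\xi\in\Omega$ is *covered* if at least $n\delta^s$ good times $t\in[0,n-K]$ satisfy $|x_t-\xi|\le\delta$.

**Theorem IV.2 (Local Recovery).** *For all large $n$, the following holds almost surely on $\mathcal E$. If $\xi$ is covered and $L\ge1$ satisfies $|f(x)-f(\xi)|\le L|x-\xi|$ for all $x\in\Omega$, then*

$$\boxed{\,|\hat f_n(\xi)-f(\xi)|\le16\sqrt d\,L^2\delta.\,}$$

*Proof.* The bound is trivial if $7L\delta>1$, so suppose otherwise. For large $n$, there are a grid point $z$ within $\delta$ of $(\xi,f(\xi))$ and a grid radius $r\in[6L\delta,7L\delta]$. We show that $(z,r)$ is accepted.

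Apply Theorem III.5 to $u(x)=(2\delta-|x-\xi|)_+$. Let $\mathbf p$ be the coefficient vector of $P$, and put $P_t=\mathbf p^\top\Phi_t$. Then

$$\mathbf p^\top G\,\mathbf p=\frac1n\sum_{t=0}^{n-K}\bigl(r^2-|Z_t-z|^2\bigr)P_t^2 .$$

We bound the summands as follows.

- If $u(x_t)=0$, then $|P_t|\le C_*$, and the summand is at least $-8dC_*^2$.
- If $u(x_t)>0$, then $|Z_t-z|\le5L\delta$, so $r^2-|Z_t-z|^2\ge\delta^2$.
- If, in addition, $t$ is good and $|x_t-\xi|\le\delta$, then $P_t\ge\delta e^{\kappa K/2}-C_*=\delta^{-s-2}-C_*$.

Since $\xi$ is covered, for large $n$ we obtain

$$\mathbf p^\top G\,\mathbf p\ge\delta^{s+2}\bigl(\delta^{-s-2}-C_*\bigr)^2-8dC_*^2\ge1 .$$

By (6), $|\mathbf p|^2\le n^{1/5}$. Thus $\lambda_{\max}(\widehat G)\ge n^{-1/5}-n^{-1/4}>n^{-1/4}$ for large $n$, and the ball is accepted. None of the thresholds on $n$ depends on $\xi$ or $L$.

The ball $(\tilde z,\tilde r)$ chosen by the estimator therefore satisfies $|\tilde z'-\xi|+\tilde r\le8L\delta$. By Lemma IV.1, it contains some $Z_t$. Hence

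$$|\tilde z''-f(\xi)|\le\tilde r+L|x_t-\xi|\le8L\delta+8L^2\delta .\qquad∎$$

## V. Polynomial Learning Rates

### A. Rates from Lyapunov Exponents Alone

Without a mixing assumption, we evaluate the estimator at $x_n$, the first state after the training sample.

**Theorem V.1 (Polynomial Rate).** *Under (A1)–(A3), with $\gamma=\gamma_{d+1}>0$,*

$$\boxed{\,|\hat f_n(x_n)-f(x_n)|=O_P(n^{-\gamma}).\,}$$

*Proof.* Take $s=d+1$. Partition $\Omega$ into at most $C\delta^{-d}$ Borel cells of diameter at most $\delta$, and put $N=\lceil n\delta^s\rceil+K$.

Call a time $T\ge n$ *isolated* if it is good and fewer than $N$ good times in $[T-n,T-1]$ have their state in the cell of $x_T$. Among $T=n,\dots,2n-1$, each cell has at most $N$ isolated times. Indeed, if it had $N+1$, the last of them would not be isolated.

By stationarity, these $n$ times are equally likely to be isolated. Using (6),

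$$\mathbb P(n\text{ is isolated})\le\frac{C\delta^{-d}N}{n}\le C\delta+C(K+1)n^{-19/20}\longrightarrow0 .$$

The ergodic theorem for $\log W$ gives $\mathbb P(n\text{ is good})\to1$.

If $n$ is good and not isolated, at least $N$ good times in $[0,n-1]$ share its cell. Fewer than $K$ of them exceed $n-K$, so $x_n$ is covered. By (1), Theorem IV.2 applies with $L=1/q(x_n)$. With probability tending to one,

$$|\hat f_n(x_n)-f(x_n)|\le Cq(x_n)^{-2}n^{-\gamma}.$$

The variable $q(x_n)$ is almost surely positive, and its law does not depend on $n$. This proves the claim. ∎

### B. Integrated and Uniform Risk

Theorem V.1 does not say how quickly the exceptional probability vanishes. The following conditions make it polynomially small. They allow critical points.

**(B1) Smoothness.** The map $f$ is $C^1$ on $\Omega$, and $q\ge c|\det Df|^b$ for some $b>0$.

**(B2) Density.** The measure $\mu$ has a Lebesgue density in $L^p$ for some $p>1$.

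**(B3) Mixing.** For Lipschitz $g$ and $h$,

$$|\operatorname{Cov}(g(x_0),h(x_t))|\le Ce^{-ct}\|g\|_{\rm Lip}\|h\|_{\rm Lip}.$$

**Theorem V.2 (Polynomial Risk).** *Under (A1)–(A3) and (B1)–(B3), there is $\gamma>0$ such that*

$$\boxed{\ \mathbb E\int|\hat f_n-f|\,d\mu\le Cn^{-\gamma}.\ }$$

*Suppose also that, for some $a_0$, we have $\mu(B(\xi,r))\ge cr^{a_0}$ for all $\xi\in\Omega$ and $0<r\le1$. Then $\gamma>0$ can be chosen so that $\mathbb E\sup_\Omega|\hat f_n-f|\le Cn^{-\gamma}$.*

*Proof.* Fix $a\ge d+1$, with $a>a_0$ for the second claim. The parameter $s\ge2a+d$ is chosen in Step 2.

Cover $\Omega$ by at most $C\delta^{-d}$ balls $B(\xi,\delta/4)$ with centers in $\Omega$. Call such a ball *heavy* if its measure is at least $\delta^a$. The other balls have total measure at most $C\delta$. Under the additional hypothesis, all the balls are heavy for large $n$.

**Step 1: Small Jacobians are rare.** Let $E=\{|\det Df^k|\le\eta\}$. By the area formula, $f^k(E)$ has Lebesgue measure at most $C\eta$. Invariance and Hölder's inequality give

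$$\mu\{|\det Df^k|\le\eta\}\le\mu(f^k(E))\le C\eta^{1-1/p},\tag{7}$$

with $C$ independent of $k$. By (B1), we also have $W\ge c|\det Df|^{b'}$ with $b'=(2D+1)b$.

**Step 2: A heavy ball contains many good starting points.** Fix a heavy ball with center $\xi$. Let $g:\Omega\to[0,1]$ equal $1$ on it, vanish outside $B(\xi,\delta/2)$, and satisfy $\|g\|_{\rm Lip}\le C/\delta$. The probability measure $\mu_g=g\mu/\int g\,d\mu$ is at most $\delta^{-a}\mu$.

Put $\ell=C_3\log(1/\delta)$, $k=\lceil C_4\log(1/\delta)\rceil$ and $h=\max\{\log W,-\ell\}$. Then $\|h\|_{\rm Lip}\le Ce^\ell$. Choose first $C_3$ and then $C_4$ large, independently of $s$. The following hold as $n\to\infty$, uniformly over the heavy balls.

1. By (7), $\mu_g\{|\det Df^k|\le e^{-k}\}\le C\delta^{-a}e^{-ck}=o(1)$. Outside this event, $\sum_{t<k}\log W(x_t)\ge-C_5k$, with $C_5$ independent of $s$.
2. By (7) for one step, $\mu_g\{\min_{t<K}W(x_t)<e^{-\ell}\}\le CK\delta^{-a}e^{-c\ell}=o(1)$. Outside this event, $h(x_t)=\log W(x_t)$ for all $t<K$.
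3. By (B3), for all $t\ge k$ we have $\int h\circ f^t\,d\mu_g\ge\kappa-C\delta^{-a-1}e^{\ell-ck}\ge7\kappa/8$.

By (5), $k/K\to C_4\kappa/(2s+6)$. Fix $s$ so large that, for large $n$,

$$\tfrac34\kappa(K-k)-C_5k\ge\tfrac12\kappa K+1 .$$

The average of $h(x_t)$ over $k\le t<K$ is at most $\log\Lambda$, and its $\mu_g$-mean is at least $7\kappa/8$. It is therefore at least $3\kappa/4$ with $\mu_g$-probability at least $\kappa/(8\log\Lambda)$. Combining this with items 1 and 2,

$$\mu_g\Bigl\{\prod_{t<K}W(x_t)\ge e^{\kappa K/2+1}\Bigr\}\ge c_0:=\frac{\kappa}{16\log\Lambda}.\tag{8}$$

**Step 3: The orbit visits these points.** Define

$$F(x)=g(x)\min\Bigl\{1,\Bigl(e^{-\kappa K/2}\prod_{t<K}W(f^t(x))-1\Bigr)_+\Bigr\}.$$

Then $0\le F\le1$, and (8) gives $\int F\,d\mu\ge c_0\delta^a$. Since $f$ is Lipschitz, $\|F\|_{\rm Lip}\le e^{CK}$. The covariance at lag $t$ is thus at most $\min\{1,Ce^{2CK-ct}\}$ in absolute value, and these bounds sum to $O(K)$.

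For large $n$, the sum $S=\sum_{t=0}^{n-K}F(x_t)$ has mean at least $c_0n\delta^a/2$ and variance $O(Kn)$. Since $s>a$, Chebyshev's inequality gives

$$\mathbb P(S<n\delta^s)\le CK\delta^{-2a}/n .$$

A summand of $S$ is positive only at a good time with $|x_t-\xi|\le\delta/2$. Hence $S\ge n\delta^s$ implies that every point of the heavy ball is covered.

By a union bound and (6), all heavy balls are covered except with probability $CKn^{-19/20}$. When they are covered and $\mathcal E$ holds, Theorem IV.2 bounds the error on them by $C\delta$. The error is never more than $2\sqrt d$, so both claims follow with $\gamma=\gamma_s$. ∎

**Corollary V.3 (Dependence on the Noise Level).** *Let the noise be $\sigma\varepsilon_t$, where the law of $\varepsilon_t$ is fixed. The exponents in Theorems V.1 and V.2 are at least $c/\log(2+\sigma)$, with $c$ independent of $\sigma>0$.*

*Proof.* The correcting polynomials become $\sigma^{|\beta|}H_\beta(\cdot/\sigma)$, so $B_M\le C(1+\sigma)^{4M+4}$. The quantities $M$, $\Lambda$, $\kappa$ and $s$ do not depend on the noise. Substitute into (5). ∎

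## VI. Systems Covered by the Framework

### A. Interval Maps

For a finite set $S\subset[0,1]$, let $\Delta(x)=\operatorname{dist}(x,S)$, with $\Delta=1$ if $S$ is empty.

**Proposition VI.1 (Finitely Many Power-Law Singularities).** *Let $f:[0,1]\to[0,1]$ be $C^1$ off $S$, with $c\Delta^b\le|f'|\le C\Delta^{-b}$ for some integer $b\ge1$. Then (A1) and (A2) hold. Assumption (A3) holds if*

$$\int\log\Delta\,d\mu>-\infty\qquad\text{and}\qquad\int\log|f'|\,d\mu>0 .$$

*Proof.* Let the branches be the components of $[0,1]\setminus S$. Put $q(x)=c_1\prod_{\zeta\in S}(x-\zeta)^{2b}$ with $c_1\le1$ small. Then $c_1\Delta^{2b|S|}\le q\le c_1\Delta^{2b}$. This gives (A2) and the assertion about (A3).

Let $x,x'$ lie in one branch, at distance $l$. On the segment between them, $f'$ has constant sign. The function $\Delta$ is concave there, and it is at least the distance to the nearer endpoint of the segment. Integrating $\Delta^b$ gives

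$$|f(x)-f(x')|\ge c\,l\max\{\Delta(x),l\}^b .$$

If $l\le\Delta(x)/2$, then $|f(x)-f(x')|\le C\,l\,\Delta(x)^{-b}$. Otherwise $|f(x)-f(x')|\le1\le2l/\Delta(x)$. These inequalities give (A1) with $\alpha=1/(b+1)$ once $c_1$ is small enough. ∎

**Corollary VI.2 (Smooth Chaotic Interval Maps).**

1. *Let $f:[0,1]\to[0,1]$ be $C^2$ with a finite critical set $S$, and suppose that $|f'|\ge c\Delta^b$ for some $b$. Then Theorem V.1 holds for every ergodic measure with positive Lyapunov exponent.*
2. *Suppose further that $f$ is $C^\infty$, has only interior critical points, is topologically exact, and satisfies the topological Collet–Eckmann condition. Then the $L^1$ bound of Theorem V.2 holds for its absolutely continuous invariant measure.*

*Proof.* We have $|f'|\le C\Delta$. A positive exponent therefore makes $\log\Delta$ integrable, and Proposition VI.1 gives the first claim. The same inequality gives (B1).

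For the second claim, topological exactness means that some iterate maps any given nonempty open interval onto $[0,1]$. We use the following results from [19], [20] on topologically exact smooth interval maps with non-flat critical points. The topological Collet–Eckmann condition is equivalent to a positive lower bound on the Lyapunov exponents of all invariant probability measures. Under it, the map has an absolutely continuous invariant probability measure that mixes exponentially for Lipschitz observables and has density in $L^p$ for some $p>1$. These facts supply ergodicity, (A3), (B2) and (B3). ∎

The Collet–Eckmann condition, which implies its topological version, is typical. It holds for almost every real quadratic map without an attracting cycle [21].

### B. Further Examples

Table II lists other families that satisfy (A1) and (A2), after the domain is normalized. Theorem V.1 applies to each of their ergodic measures that satisfies (A3).

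**Table II. Further Families and Their Singular Sets**

| Family | Obstacle to uniform hyperbolicity | Choice of $q$ |
|---|---|---|
| Lorenz-type interval maps | Jump with vanishing or unbounded power-law derivative | Proposition VI.1 |
| Pomeau–Manneville maps | Neutral fixed point | Proposition VI.1 |
| Lattices $h\circ(f_1\times\dots\times f_d)$, with $f_i$ as in Proposition VI.1 and $h$ bi-Lipschitz and $C^1$ | Folds along hyperplanes | A small multiple of the product of the one-dimensional polynomials |
| Maps that are affine and invertible on each cell of a finite hyperplane arrangement | Folds, jumps and contracting cells | A small multiple of the product of the squared defining affine functions |

## VII. Conclusion

For maps with finitely many branches and power-law singularities on an algebraic set, positive Lyapunov exponents give a polynomial learning rate at every fixed noise level. Expansivity, uniform hyperbolicity and mixing are not needed, and one estimator adapts to the unknown map and measure.

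The exponents obtained are small, depend on the system, and are not claimed to be optimal. The estimator requires the noise moments. Measures with a negative Lyapunov exponent, such as those on Hénon attractors, are outside the present framework.

## Appendix A: Construction of the Adapted Metric

*Proof of Lemma III.1.* By (A3), we can fix $k$ such that $\chi(x)=\frac1k\log\|(Df^k(x))^{-1}\|_{\rm op}^{-1}$ has positive integral. The set $V=\{x:x,f(x),\dots,f^{k-1}(x)\in U\}$ is relatively open in $\Omega$ and has full measure. For $x\in V$ and $v\ne0$, put

$$Q_x(v)=\prod_{j<k}\Bigl(\frac{|Df^j(x)v|}{|v|}\Bigr)^{1/k}.$$

Then $|\log Q_x(v)|\le\ell(x):=\sum_{j<k}\log(1/q(f^j(x)))$, and $\ell$ is integrable.

Choose continuous functions $\omega_i:\Omega\to[0,1]$, compactly supported in $V$, that eventually equal $1$ at each point of $V$. Put $N^i_x(v)=|v|\,Q_x(v)^{\omega_i(x)}$ on $V$, and $N_x^i(v)=|v|$ off $V$. This is positive and continuous in $(x,v)$ for $v\neq0$. On $U$, define the continuous function

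$$m_i(x)=\min_{|v|=1}\frac{N^i_{f(x)}(Df(x)v)}{N^i_x(v)} .$$

If $\omega_i(x)=\omega_i(f(x))=1$, the ratio telescopes to $|Df^k(x)v|^{1/k}$, so $\log m_i(x)\ge\chi(x)$. Also, $|\log m_i|\le\ell+\ell\circ f+\log(1/q)$ almost everywhere. By Fatou's lemma, $\int\log m_i\,d\mu>0$ for some $i$. Fix this index and drop it from the notation. By compactness, $N_x$ is uniformly comparable to the Euclidean norm, so $cq\le m\le C/q$.

Let $|\cdot|_x$ be the largest norm dominated by $N_x$. These norms are uniformly comparable to the Euclidean norm. As $x\to\xi$, we have $|v|_x/|v|_\xi\to1$ uniformly in $v\ne0$, because the same is true of $N_x$. For $x\in U$, the norm $v\mapsto m(x)|Df(x)^{-1}v|_x$ is dominated by $N_{f(x)}$. Hence

$$|Df(x)v|_{f(x)}\ge m(x)|v|_x.\tag{9}$$

Let $\mathsf d$ be the path metric on $\Omega$ defined by these norms. By convexity, it is comparable to the Euclidean metric. As $x,x'\to\xi$, nearly shortest paths between them stay near $\xi$, so $\mathsf d(x,x')=(1+o(1))|x-x'|_\xi$.

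For $\xi\in U$, apply this at $\xi$ and at $f(\xi)$, and use (9) together with $f(x)-f(x')=Df(\xi)(x-x')+o(|x-x'|)$. This gives the local expansion. Finally, multiply $\mathsf d$ by a constant so that it dominates the Euclidean metric. ∎

## Appendix B: Division by a Map with Finitely Many Branches

*Proof of Lemma III.2.* We interpolate over the preimages of a point, using powers of $q$ to cancel the small denominators.

By (A1), $f$ is injective on $U_i$ and its inverse $g_i$ is $\alpha$-Hölder. Extend each coordinate of $g_i$ by McShane's theorem and project onto $\Omega$. This gives an $\alpha$-Hölder map $g_i:\Omega\to\Omega$. By (A2), the function $q\mathbf 1_{U_i}$ is Lipschitz on $\Omega$. Thus $\rho_i=(q\mathbf 1_{U_i})\circ g_i$ is $\alpha$-Hölder.

For $w\in\mathbb R^d$ and $\rho\in\mathbb R$, put

$$\Gamma(w,\rho)=\frac{\rho^2w}{\max\{|w|^2,\rho^2\}},\qquad\Gamma(0,0)=0 .$$

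This map is positively homogeneous of degree one and locally Lipschitz away from the origin. It is therefore Lipschitz. For $i\ne j$, define

$$L_{ij}(x,\zeta)=\rho_i(\zeta)^2-\bigl\langle x-g_i(\zeta),\ \Gamma\bigl(g_j(\zeta)-g_i(\zeta),\rho_i(\zeta)\bigr)\bigr\rangle .$$

This function is affine in $x$, with coefficients that are $\alpha$-Hölder in $\zeta$.

Let $x\in U_k$ and $\zeta=f(x)$. Then $g_k(\zeta)=x$, so $L_{kj}(x,\zeta)=q(x)^2$ for all $j\ne k$. For $i\ne k$, we have $\rho_i(\zeta)\le|x-g_i(\zeta)|$. This follows from (A2) if $g_i(\zeta)\in U_i$, and otherwise $\rho_i(\zeta)=0$. Consequently $L_{ik}(x,\zeta)=0$.

Next define $b_i(f(x))=q(x)e(x)$ for $x\in U_i$. For $x,x'\in U_i$, assumption (A1) and $q\le q^\alpha$ give

$$|q(x)e(x)-q(x')e(x')|\le\|e\|\bigl(q(x)|x-x'|\bigr)^\alpha+C\|e\|\,|x-x'|\le C\|e\|\,|f(x)-f(x')|^\alpha .$$

Hence $b_i$ extends to $\Omega$ with $\|b_i\|\le C\|e\|$.

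For $x\in U_k$, only the term $i=k$ survives in the following sum:

$$\sum_{i=1}^Db_i(f(x))\prod_{j\ne i}L_{ij}(x,f(x))=q(x)^{2D-1}e(x).$$

Expand each product in powers of its first argument. The degree is at most $D-1$. Each coefficient $c_\beta$ is a sum of the $b_i$ multiplied by fixed $\alpha$-Hölder functions, so $\|c_\beta\|\le C_1\|e\|$. ∎
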